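# The Exact Cost of Many Categories in Margin Bounds for Multi-Class Discriminant Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Elisseeff, Guermeur and Paugam-Moisy bound the risk of a $Q$-category classifier by its margin error on $m$ examples plus a control term, which involves a covering number of the whole vector-valued class on $2m$ points. Later work has reduced the dependence of such bounds on $Q$ and $m$, but has left its exact form open.

We determine the worst-case control term as $Q$ grows, including its leading constant. If each score is taken from a bounded class of fat-shattering dimension $d$, it is asymptotic to $\sqrt{dQ\ln Q/(2m)}$. If all the categories use the same class, $d$ is replaced by $d-1$. Both statements hold whenever $m/(Q\ln Q)\to\infty$, with no logarithm of $m$ and with matching lower bounds. The main tool is a Sauer–Shelah lemma for unions of partially defined sets whose leading term is exact. We apply the results to maxima of function classes and to multi-class kernel machines.

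## 1 Introduction

A guaranteed risk for a multi-class system should say how the gap between training error and generalization error depends on the number of categories. Elisseeff, Guermeur and Paugam-Moisy [10] approached this question by extending Bartlett's margin bound [5] to vector-valued functions. When the scores of the categories are not tied by a common constraint, Rademacher averages give a control term linear in $Q$ [15]. Covering numbers and scale-sensitive dimensions give sublinear ones [11, 12, 19]. A joint norm constraint on linear scores, which we do not assume, allows a logarithmic dependence [17].

The best general orders come from two recent lines of work. Alon, Hanneke, Moran and Waknine [2] and Zou [25] removed the logarithms of $m$ from bounds that use a dimension at a single, optimal scale. Attias and Kontorovich [4] bounded the fat-shattering dimension of a maximum of $Q$ classes of dimension $d$ by $O(Qd\ln^2(Qd))$. For bounded classes they also obtained $O(Qd\ln^{1+\epsilon}Q)$, with $d$ measured at a scale proportional to $\epsilon$, and they asked whether one logarithm suffices. The resulting control terms have order $\sqrt{Qd\ln^{1+\epsilon}Q/m}$, with unspecified constants.

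For unions of $Q$ sets from a VC class, the order $Qd\ln Q$ is classical [7, 9], because the trace of a union is determined by the traces of its members. With a margin this argument fails. Wherever one category causes an error, the scores of the others may lie inside the margin, where the dimension does not constrain them. We show that this freedom costs nothing at leading order, and we identify the exact constant.

The framework is that of [10]. Pairs $z=(x,y)\in\mathcal X\times[Q]$, where $[Q]=\{1,\dots,Q\}$ and $Q\ge2$, follow an unknown distribution $P$. The training set $s_m=(z_1,\dots,z_m)$ consists of independent draws from $P$. A function $h$ in a class $\mathcal H$ of maps $\mathcal X\to\mathbb R^Q$ assigns $x$ to the category of highest score, and ties count as errors. Measurability is assumed throughout. The letter $C$ denotes universal constants that may change from line to line. A *$p$-subset* of a set keeps each element independently with probability $p$. We write $H$ for entropy, $I$ for mutual information and $\mathrm{kl}$ for binary relative entropy, all in nats.

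Sections 2 and 3 introduce the two-class and multi-class notions we need. Section 4 contains the main theorem, and Section 5 shows that it is optimal. Section 6 proves the counting result on which it rests. Section 7 gives two applications.

## 2 Margin for two-class discrimination

A classifier with a margin leaves some points unlabelled. We describe this with the partial classes of [1].

**Definition 1 (Partial class).** A partial class on a finite set $\Omega$ is a set of maps $\Omega\to\{+1,-1,*\}$. For $J\subset\Omega$, a vector $b\in\{\pm1\}^J$ is *realized* if it is the restriction of one of these maps. Let $V_J$ be the set of such vectors. The VC dimension is the largest size of a set $J$ with $|V_J|=2^{|J|}$.

If the dimension is at most $d$, Sauer's lemma [21] gives $|V_J|\le\sum_{k\le d}\binom{|J|}k$. We also use the one-inclusion predictor of Haussler, Littlestone and Warmuth.

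**Lemma 1 (From [14]).** *Consider a partial class of dimension at most $d$. There is a rule extending every realized vector to a vector $\pi\in\{\pm1\}^\Omega$, with the following property. If $b\in V_A$ and the rule is given the restriction of $b$ to a $p$-subset of $A$, then*
$$\mathbb E\,|\{i\in A:\pi_i\ne b_i\}|\le d(1-p)/p .$$

**Proof.** Join two elements of $V_J$ if they differ in one coordinate. By [14], this graph has an orientation with out-degrees at most $d$. To predict at $i\notin J$, consider the two extensions of the given vector to $J\cup\{i\}$. If only one is realized, choose it. If both are, choose the head of their edge. Otherwise predict $+1$.

A mistake at $i\in A$ corresponds to an edge leaving $b|_{J\cup\{i\}}$. The probability of drawing $J$ is $(1-p)/p$ times that of drawing $J\cup\{i\}$. Summing over the latter sets gives the bound. ∎

**Definition 2 (Fat-shattering dimension, sparse growth function).** Let $\mathcal F$ be a class of real-valued functions and $\beta>0$. Given finitely many points $x_i$ and thresholds $r_i$, a set $T$ of indices is *cut* if some $f\in\mathcal F$ satisfies $f(x_i)\ge r_i+\beta$ on $T$ and $f(x_i)\le r_i-\beta$ off $T$. The dimension $\mathrm{fat}_\beta(\mathcal F)$ is the largest number of points for which, with suitable thresholds, every $T$ is cut. The sparse growth function is
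$$\Psi_\beta(\mathcal F,n)=\max\sum_{T\text{ cut}}2^{-|T|},$$
where the maximum is over all choices of at most $n$ points and thresholds.

If $\mathrm{fat}_\beta(\mathcal F)\le d\le n$, Sauer's lemma gives $\Psi_\beta(\mathcal F,n)\le e^d(n/d)^d$.

## 3 Margin for multi-class discrimination

**Definition 3 (Risks).** The canonical function of $h$ has components $\Delta h_y(x)=\frac12\big(h_y(x)-\max_{k\ne y}h_k(x)\big)$. For $\gamma>0$, the risk and the empirical margin risk are
$$R(h)=P(\Delta h_y(x)\le0),\qquad R^\gamma_{s_m}(h)=\tfrac1m\,|\{i:\Delta h_{y_i}(x_i)<\gamma\}| .$$

**Definition 4 (Margin growth function).** Let $h$ label $(x,y)$ by $+1$ if $\Delta h_y(x)\ge\gamma$, by $-1$ if $\Delta h_y(x)\le0$, and by $*$ otherwise. This defines a partial class on every sample. We denote by $\Pi_\gamma(n)$ the largest number of sign vectors realized on a sample of size at most $n$.

The capacity measure of [10] is $\mathcal N_{\infty,1}(\gamma/2,\Delta\mathcal H^\gamma,n)$, which we abbreviate to $\mathcal N(n)$. It is the largest covering number, at radius $\gamma/2$ and over $n$ points, of the canonical functions clipped to $[-\gamma,\gamma]$. The distance is the maximum over the points of the $\ell_1$ distance in $\mathbb R^Q$.

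**Lemma 2.** $\Pi_\gamma(n)\le\mathcal N(n)$.

**Proof.** If $h$ labels $(x,y)$ by $+1$, its clipped canonical function equals $\gamma$ in coordinate $y$ and $-\gamma$ elsewhere. If $h'$ labels it by $-1$, then $\Delta h'(x)$ is nonpositive in coordinate $y$ and nonnegative in some other coordinate. The two functions are at distance at least $2\gamma$, so no ball of the cover contains both. ∎

Theorem 4 of [10] asserts that, with probability $1-\delta$, every $h\in\mathcal H$ satisfies
$$R(h)\le R^\gamma_{s_m}(h)+\sqrt{\frac{\ln(2\mathcal N(2m)/\delta)}{2m}}+\frac1m. \tag{1}$$
Its proof applies Hoeffding's inequality to variables whose range has length 2. It therefore establishes (1) only with $2/m$ in place of $1/(2m)$.

As printed, (1) can fail. Let $x$ be uniform on $[0,1]$ and $y=1$. For each finite set $F$, let $h^F$ equal $(2\gamma,0,\dots,0)$ on $F$ and $(0,2\gamma,0,\dots,0)$ elsewhere. Then $\mathcal N(2m)\le4^m$, so the control term is at most $\sqrt{\ln2}+o(1)$. But taking $F$ to be the set of training inputs gives $R=1$ and $R^\gamma_{s_m}=0$.

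The results below recover the constant $1/(2m)$ asymptotically, with a capacity that does not depend on $m$.

## 4 Bounds for the generalization error

### 4.1 Main result

**Theorem 1.** *Let $\mathcal H\subset\mathcal F_1\times\dots\times\mathcal F_Q$, where the functions in each $\mathcal F_k$ take values in $[-M,M]$. Let $\alpha,\beta>0$ with $\alpha+\beta<\gamma$. Suppose that $d,d'\ge1$ and $\kappa\in[0,d]$ satisfy, for all $k$ and all $n\ge d$,*
$$\mathrm{fat}_\beta(\mathcal F_k)\le d,\qquad\mathrm{fat}_\alpha(\mathcal F_k)\le d',\qquad\Psi_\beta(\mathcal F_k,n)\le e^d(n/d)^\kappa .$$
*Put $\kappa^*=\max(\kappa-1,0)$ if the classes $\mathcal F_k$ are all equal, and $\kappa^*=\kappa$ otherwise. Define*
$$\nu=1+\frac{2(M+\gamma)}{\gamma-\alpha-\beta},\qquad D=Q(d+\nu d'),\qquad\Gamma=\kappa^*Q\ln Q+D .$$
*Then, for every $P$ and $m$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
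$$R(h)\le R^\gamma_{s_m}(h)+\left[1+C\Big(\frac D\Gamma\Big)^{1/20}+C\Big(\frac\Gamma m\Big)^{2/5}\right]\sqrt{\frac\Gamma{2m}}+\sqrt{\frac{\ln(1/\delta)}{2m}} .$$

The value $\kappa=d$ is always admissible. Suppose that $\kappa^*>0$, and let $Q\to\infty$ and $m/(Q\ln Q)\to\infty$ with the other parameters fixed. The control term is then
$$(1+o(1))\sqrt{\frac{\kappa^*Q\ln Q}{2m}}.$$
The range $M$ and the dimension at scale $\alpha$ affect only lower-order terms.

Theorem 1 combines two results. The first is a form of (1) in which the capacity is measured on $n$ points, where $n$ need not grow with $m$. For VC classes, the constant $1/(2m)$ goes back to Devroye [8] and Talagrand [23].

**Theorem 2.** *Let $\mathcal H$ be any class. If $L\ge\ln(\Pi_\gamma(n)+2)$ and $n\ge10^5L$, then for all $m$,*
$$\mathbb E\sup_{h\in\mathcal H}\big(R(h)-R^\gamma_{s_m}(h)\big)\le\left[1+C\Big(\frac L{\min(n,m)}\Big)^{2/5}\right]\sqrt{\frac L{2m}} .$$

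The second is the main new ingredient. It is proved in Section 6.

**Proposition 1.** *Under the hypotheses of Theorem 1, for all $n\ge32D$,*
$$\ln\Pi_\gamma(n)\le\kappa^*Q\ln Q+Cn^{5/6}D^{1/6}.$$

**Proof of Theorem 1.** Let $A=\Gamma/D\ge1$ and $n=\lceil C_1A^{9/8}D\rceil$, with $C_1\ge32$. By Proposition 1,
$$\ln(\Pi_\gamma(n)+2)\le L:=\Gamma\big(1+CC_1^{5/6}A^{-1/16}\big).$$
For a large enough universal $C_1$ we have $n/L\ge10^5A^{1/8}$. Theorem 2 then bounds the expected supremum by the second term of the claimed inequality. Changing one example changes the supremum by at most $1/m$, so McDiarmid's inequality [18] gives the last term. ∎

### 4.2 Proof of Theorem 2

If $m<10^5L$, the bound exceeds 1 for a suitable $C$. Otherwise, replacing $n$ by $\min(n,m)$, we may assume $n\le m$. Set
$$\omega=L/n,\qquad\lambda=\sqrt{8L/m},\qquad d=2L .$$
Since $\Pi_\gamma(n)\le e^L<2^n$, the partial class of Definition 4 has dimension at most $d$ on every sample. The proof has four steps.

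**Symmetrization.** We replace some training points by fresh misclassified points, an idea related to the ghost identity of Hanneke and Kontorovich [13].

For $b=\pm1$, let $u_h(z,b)=\frac{1+\lambda}2$ if $h$ labels $z$ by $b$, and $u_h(z,b)=\frac{1-\lambda}2$ otherwise. Let $\ell_h(z)$ be the indicator of $\Delta h_y(x)<\gamma$. For fresh points $z_i'\sim P$,
$$1+\lambda(R(h)-\ell_h(z_i))=u_h(z_i,+1)+\mathbb E\,u_h(z_i',-1).$$
Multiply over $i$ and expand as a sum over $\sigma\in\{\pm1\}^m$. The term indexed by $\sigma$ uses $z_i$ where $\sigma_i=+1$ and $z_i'$ elsewhere, and this mixed sample has law $P^m$. Taking the supremum inside each term gives
$$\mathbb E\sup_h\prod_{i=1}^m\big(1+\lambda(R(h)-\ell_h(z_i))\big)\le\mathbb E S,\qquad S=2^{-m}\sum_\sigma(1+\lambda)^{|A(\sigma)|}(1-\lambda)^{m-|A(\sigma)|}. \tag{2}$$
Here $A(\sigma)$ is a largest set of indices on which $\sigma$ is realized. The quantity $S$ is a Shtarkov sum [22].

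**Change of measure.** Fix the sample. We shall prove
$$\ln S\le\ln(\Pi_\gamma(n)+1)+CL\sqrt\omega\ln(1/\omega), \tag{3}$$
and we may assume $S\ge1$.

Let $\Phi(\eta)$ be the mean of $|V_J|$ over $\eta$-subsets $J$ of $[m]$, and let $\eta_0=n/(100m)$. For $\eta\le\eta_0$, treating the sets with $|J|>n$ separately gives
$$\Phi(\eta)\le\Pi_\gamma(n)+2^{-n}(1+3\eta)^m\le\Pi_\gamma(n)+1. \tag{4}$$
For $\eta\ge\eta_0$, Sauer's lemma gives $\Phi(\eta)\le\sum_{k\le d}\binom mk\eta^k\le(e\eta m/d)^d$.

Draw $\sigma$ with probability proportional to its term in $S$. Put $s_i=1$ on $A(\sigma)$ and $s_i=-1$ elsewhere. For $\eta\le1/100$, let $J$ be a $\frac{2\eta}{1+\lambda}$-subset of $A(\sigma)$, and define $\theta$ by $\tanh\theta=\frac{\lambda-\eta}{1-\eta}$. A pair $(\sigma,J)$ with $J\subset A(\sigma)$ has probability
$$S^{-1}\eta^{|J|}(1-\eta)^{m-|J|}\prod_{i\notin J}\frac{e^{\theta s_i}}{2\cosh\theta}.$$
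Let $t\in\mathbb R^m$ depend only on $(J,\sigma|_J)$ and on independent randomness. Then
$$\mathbb E\sum_{i\notin J}\big(\sigma_it_i-\ln\cosh t_i-\theta s_i+\ln\cosh\theta\big)\le\ln\frac{\Phi(\eta)}S. \tag{5}$$
Indeed, the exponential of the sum has mean at most $\Phi(\eta)/S$, as one sees by summing first over the coordinates outside $J$ and then over $\sigma|_J\in V_J$. Jensen's inequality gives (5).

If $\lambda\le\eta_0$, take $\eta=\lambda$ and $t=0$. Then $S\le\Phi(\lambda)$, and (3) follows from (4). From now on we assume $\eta_0<\lambda$.

**Chaining.** We chain relative entropies, in the spirit of [3]. Other chaining arguments for partial classes appear in [2, 25].

Let $\eta_j=4^j\eta_0$ for $0\le j\le j_*$, where $j_*$ is the last index with $\eta_j\le1/100$. Let $\theta_j$ be the corresponding value of $\theta$, and put $p_j=2\eta_j/(1+\lambda)$ and $\tau_j=\sqrt{\eta_j}\le1/10$. Since $\lambda^2=800\,\omega\eta_0$, we have
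$$\lambda\le\tau_0/10,\qquad|\theta_j|\le\tau_j/8,\qquad\theta_j\le2\lambda .$$
Couple the corresponding sets $J_j$ so that $J_{j-1}$ is a $\frac14$-subset of $J_j$. Let $\pi^j$ be the extension of $\sigma|_{J_j}$ given by Lemma 1, and let $e_j\le d(1-p_j)/p_j\le d/\eta_j$ be its expected number of mistakes on $A(\sigma)$. Put
$$a_j=\mathbb E\sum_i(s_i-\sigma_i\pi_i^j).$$
If $w_j$ is the expected number of $i\notin A(\sigma)$ with $\pi^j_i=\sigma_i$, then $a_j=2e_j-2w_j$. So the expected number of $i$ with $\sigma_i\pi_i^j\ne s_i$ is $e_j+w_j=2e_j-a_j/2$. The set $E_j=\{i\notin J_j:\pi^j_i\ne\pi_i^{j-1}\}$ therefore satisfies
$$\mathbb E|E_j|\le10d/\eta_j-(a_j+a_{j-1})/2. \tag{6}$$
A mistake of $\pi^{j-1}$ on $A(\sigma)$ belongs to $J_j$ with conditional probability $3p_{j-1}/(1-p_{j-1})$. Hence
$$a_{j-1}-a_j\le6d+2\,\mathbb E\sum_{i\in E_j}\sigma_i\pi_i^j. \tag{7}$$

Apply (5) at level $j$, with $t_i=(\theta_j+\tau_j)\pi_i^j$ on $E_j$ and $t_i=\theta_j\pi_i^j$ elsewhere. Since $\ln\cosh(\theta_j+\tau_j)-\ln\cosh\theta_j\le\tau_j^2$, we obtain
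$$\tau_j\,\mathbb E\sum_{i\in E_j}\sigma_i\pi_i^j\le\tau_j^2\,\mathbb E|E_j|+\theta_ja_j+d\ln(4^j/\omega). \tag{8}$$
Combining (6), (7) and (8),
$$(1+\tau_j)a_{j-1}\le\Big(1-\tau_j+\frac{2\theta_j}{\tau_j}\Big)a_j+\frac{21d+2d\ln(4^j/\omega)}{2^j\tau_0}.$$
The coefficient of $a_j$ lies in $[0,1+2^{-j}]$, and $a_{j_*}\le2e_{j_*}\le800d$. Iterating on the positive parts gives $a_0\le CL\ln(1/\omega)/\tau_0$.

Finally, (5) at level 0 with $t=\theta_0\pi^0$ gives $\ln S\le\ln\Phi(\eta_0)+\theta_0a_0$. Since $0<\theta_0\le2\lambda\le C\sqrt\omega\,\tau_0$, inequality (3) follows.

**Exponential bound.** Suppose that $\epsilon=R(h)-R^\gamma_{s_m}(h)\ge0$. The sample mean of $(R(h)-\ell_h)^2$ is at most $\epsilon+1/4$, and $\ln(1+v)\ge v-(1+2\lambda)v^2/2$ for $v\ge-\lambda$. As $m\lambda^2/8=L$, the product in (2) is at least
$$\exp\big(m\lambda(1-\lambda)\epsilon-(1+2\lambda)L\big).$$
Let $Z$ be the positive part of $\sup_h(R(h)-R^\gamma_{s_m}(h))$. By Jensen's inequality, (2) and (3),
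$$m\lambda(1-\lambda)\,\mathbb EZ\le\ln\big(1+e^{(1+2\lambda)L}\,\mathbb ES\big)\le2L(1+C\omega^{2/5}).$$
Since $\lambda\le\sqrt{8\omega}$ and $2L/(m\lambda)=\sqrt{L/(2m)}$, the theorem follows. ∎

## 5 Derived results

Fix an integer $d\ge1$, a scale $0<\beta<\gamma/2$ and a bound $M\ge\gamma$. Consider all products $\mathcal H=\prod_k\mathcal F_k$ of $[-M,M]$-valued classes with $\mathrm{fat}_\beta(\mathcal F_k)\le d$. Let $\mathcal E(Q,m)$ be the supremum of
$$\mathbb E\sup_{h\in\mathcal H}\big(R(h)-R^\gamma_{s_m}(h)\big)$$
over all $\mathcal X$, $P$ and such $\mathcal H$. Let $\mathcal E_=(Q,m)$ be the same supremum when the $\mathcal F_k$ are required to be equal. We call these the *general* and *shared* cases.

**Theorem 3.** *As $Q\to\infty$ and $m/(Q\ln Q)\to\infty$,*
$$\mathcal E(Q,m)=\big(\sqrt d+o(1)\big)\sqrt{\frac{Q\ln Q}{2m}},\qquad\mathcal E_=(Q,m)=\big(\sqrt{d-1}+o(1)\big)\sqrt{\frac{Q\ln Q}{2m}} .$$

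**Proof.** The upper bounds follow from Theorem 1 with $\alpha=\beta$ and $\kappa=d'=d$.

For the lower bounds we use random sparse sets, as Eisenstat and Angluin [9] do. We first fit $Q-o(Q)$ sets to the sample. We then hide them among decoys, so that the resulting class reveals little about the sample.

Write $d^*=d$ in the general case and $d^*=d-1$ in the shared case. We may assume $d^*\ge1$. Fix a small $\theta\in(0,1/100)$ and put
$$Q_0=\Big\lceil\frac Q{\ln Q}\Big\rceil,\qquad q=Q-Q_0,\qquad K=\lceil Q^{d^*-\theta}\rceil,\qquad n=\Big\lfloor\frac{2q\ln K}{(1+4\sqrt\theta)\theta^2}\Big\rfloor .$$
Implied constants in $O(\cdot)$ and $o(\cdot)$ may depend on $d$ and $\theta$. Eventually $m\ge n$.

Let $x$ be uniform on $\mathcal X=[n]$. Divide $\mathcal X$ into $Q_0$ blocks of size $O(\ln^2Q)$, and let the category of $x$ be the index of its block. If $x$ occurs $m_x$ times in the sample, put
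$$\xi_x=\frac{m/n-m_x}{\sqrt{m/n}} .$$
Then $\sum_x\xi_x=0$, $\mathbb E\xi_x=0$, $\mathbb E\xi_x^2=1-1/n$ and $\mathbb E\xi_x^4\le4$. Pearson's statistic $\sum_x\xi_x^2$ has variance $2(n-1)(1-1/m)\le2n$. Let $\zeta_x$ be $\xi_x$ clipped to $[-\theta^{-1/2},\theta^{-1/2}]$.

**Fitted sets.** Given the sample, draw sets $A_1,\dots,A_q$ successively, treating the points independently. A point already covered by an earlier set enters $A_k$ with probability $b_k=1/(q+k)$. An uncovered point $x$ enters with probability
$$b_k\Big(1+\theta\zeta_x\frac{q+k-1}q\Big).$$
Thus $x$ is uncovered after step $k$ with probability $\frac q{q+k}(1-\theta\zeta_x/q)^k$. Using $\xi_x\zeta_x\ge\xi_x^2-\theta\xi_x^4$, we get
$$\mathbb E\sum_{x\in\bigcup_kA_k}\xi_x=-\frac12\sum_x\mathbb E\big[\xi_x(1-\theta\zeta_x/q)^q\big]\ge\frac{n\theta}2\big(1-C\theta-o(1)\big). \tag{9}$$

**The class.** The $k$-th *pool* is a list of $K$ sets. It contains $A_k$ at a uniformly random position, and its other entries are independent $b_k$-subsets of $\mathcal X$. In the general case, discard every entry that shares at least $d$ points with another entry of its pool. In the shared case, discard every entry that shares at least $d$ points with a block or with another entry of any pool.

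Identify a set with the function equal to $\gamma$ on it and $-\gamma$ elsewhere. In the general case, each of the first $Q_0$ categories uses only its block, and category $Q_0+k$ uses $\emptyset$ and the surviving entries of pool $k$. In the shared case, all categories use the union of these families. Two distinct sets in a class share fewer than $d$ points, so no $d+1$ points are shattered. Hence the fat-shattering dimension is at most $d$ at every scale.

Two given entries share $d$ points with probability at most $(4n/q^2)^d$. An entry and a block do so with probability $O((\ln^2Q/Q)^d)$. Each $A_k$ is compared with $O(Q^{d-\theta})$ sets, so it is discarded with probability $o(1)$. Since $\mathbb E|A_k|^2=O((n/q)^2)$, the discarded sets $A_k$ contain $o(n)$ points in expectation.

Let the first $Q_0$ categories use their blocks. Let category $Q_0+k$ use $A_k$ if it survives, and $\emptyset$ otherwise. This classifier errs on the union $B$ of the surviving $A_k$ and has margin $\gamma$ elsewhere, so
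$$R-R^\gamma_{s_m}=\frac1{\sqrt{mn}}\sum_{x\in B}\xi_x .$$
By the Cauchy–Schwarz inequality, discarding changes (9) by $o(n)$. The expected gap is therefore at least
$$\big(1-C\sqrt\theta-o(1)\big)\sqrt{\frac{d^*Q\ln Q}{2m}}. \tag{10}$$

**Removing the dependence on the sample.** Let $Y_k$ be the log-likelihood ratio of $A_k$, given the sample and the earlier $A_j$, relative to a $b_k$-subset of $\mathcal X$. Given the sample, $Y_k$ is a sum of independent contributions from the points. For $|v|\le1/5$ and small $b$,
$$\mathrm{kl}(b(1+v)\|b)\le\frac{bv^2}{2(1-|v|)(1-2b)}.$$
Together with the probability of being uncovered, this gives, for large $Q$,
$$\mathbb E[Y_k\mid s_m]\le(1+4\sqrt\theta)\frac{\theta^2}{2q}\sum_x\xi_x^2\le\frac{\ln K}n\sum_x\xi_x^2 .$$
Moreover $\mathrm{Var}(Y_k\mid s_m)\le C\theta^2q^{-1}\sum_x\xi_x^2$. Hence $\mathbb E(Y_k-\ln K)_+=O(\sqrt{\ln Q})$.

Given the sample and the earlier $A_j$, the density of pool $k$ relative to $K$ independent $b_k$-subsets is the average of the likelihood ratios of its entries. Each decoy has mean likelihood ratio 1. The chain rule, convexity of relative entropy and Jensen's inequality give
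$$I(s_m;\text{pools})\le\sum_k\mathbb E\ln\big(1+e^{Y_k}/K\big)=O(Q\sqrt{\ln Q}).$$

For a fixed class, the supremum of $R-R^\gamma_{s_m}$ has bounded differences $1/m$. After centring, it is sub-Gaussian with variance proxy $1/(4m)$. By the Donsker–Varadhan inequality, used as in [24], replacing $s_m$ by a sample independent of the pools lowers its mean by at most
$$\sqrt{I(s_m;\text{pools})/(2m)}=o\big(\sqrt{Q\ln Q/m}\big).$$
Some fixed class therefore satisfies (10). Letting $\theta\to0$ ends the proof. ∎

By McDiarmid's inequality, these lower bounds also hold with probability tending to 1.

The scales are optimal too, apart from the endpoints. Theorem 1 allows any $\beta<\gamma$ in its leading term. No $\beta>\gamma$ can be used, because the classes just constructed have dimension 0 at those scales. With a single scale, one cannot exceed $\gamma/2$. To see this, let $\mathcal F_1$ contain all $\{\gamma,2\gamma\}$-valued functions and let the other classes contain all $\{0,\gamma\}$-valued functions. Their dimensions vanish above $\gamma/2$, yet the gap equals 1 when $x$ is uniform on $[0,1]$ and $y=1$.

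## 6 How to bound the margin growth function

### 6.1 Information-theoretic approach

The errors of a multi-class system form a union of $Q$ sets, one for each competing category. We first count such unions abstractly.

Let $|\Omega|\le n$, and divide $[Q]$ into at most $s$ groups. Group $g$ has $Q_g$ members and a partial class $\mathcal P_g$ on $\Omega$. Call $G\subset\Omega$ *admissible* if $\Omega\setminus G$ is a disjoint union of sets $B_1,\dots,B_Q$ such that, for each $k$, the class of its group realizes the vector equal to $+1$ on $G$ and $-1$ on $B_k$. This vector imposes no condition on the other sets $B_l$.

**Lemma 3.** *Suppose that each $\mathcal P_g$ has dimension at most $d$, where $d\ge1$, and satisfies $\sum_{b\in V_J}2^{-|b^{-1}(-1)|}\le\Psi$ for all $J\subset\Omega$. If $0<a\le1/2$ and $Qd\le a^5n$, the logarithm of the number of admissible sets is at most*
$$Q\ln(1+s\Psi/Q)+Cna\ln(1/a).$$

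**Proof.** Let $G$ be uniform over the admissible sets, with a partition $(B_k)$ fixed for each. We bound $H(G)$. Write $G_x$ for the indicator of $x\in G$, and put $\eta=a^3$. We use two elementary facts, both obtained by comparison with a product measure.

- (i) An $\eta$-subset of a random subset of $\Omega$ carries at most $-n\ln(1-\eta)\le2\eta n$ nats about it. This remains true conditionally on variables independent of the thinning.
- (ii) A random subset of $\Omega$ of expected size at most $can$ has entropy at most $(c\ln(1/a)+1)an$.

**1 – A stable conditioning.** This step is an entropy-decrement argument of the kind used in correlation rounding [20]. Among finite random variables $W$ jointly distributed with $G$, choose one that minimizes
$$I(G;W)+a\sum_xH(G_x\mid W)$$
to within $\eta n$, and that does at least as well as a constant. Then $I(G;W)\le an$. Comparing $W$ with a pair $(W,U)$ shows that every finite random variable $U$ satisfies
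$$a\sum_xI(G_x;U\mid W)\le I(G;U\mid W)+\eta n. \tag{11}$$

**2 – A second admissible set.** Let $N$ and $\tilde N$ be independent $\eta$-subsets of $G$. Draw $G'$ from the conditional law of $G$ given $(W,N)$, using fresh randomness. Then $(G',W,N)$ has the same law as $(G,W,N)$. In particular, (11) holds for $G'$, and given $G'$ the set $N$ is an $\eta$-subset of $G'$.

Let $T$ be an $\eta$-subset of $G'\setminus G$, and put $T_k=T\cap B_k$. Let $\mathcal T_g$ be the *unordered* collection of the nonempty $T_k$ with $k$ in group $g$, and let $\mathcal T=(\mathcal T_g)_g$. Both $N$ and $T_k$ lie in $G'$, which is what allows us to count them together.

**3 – The information in $\mathcal T$.** Call a nonempty set $t\subset G'\setminus N$ *eligible* for $g$ if $\mathcal P_g$ realizes $+1$ on $N$ and $-1$ on $t$. Every member of $\mathcal T_g$ is eligible. Let $Z_g$ be the sum of $(\eta/2)^{|t|}$ over the eligible sets. Grouping the pairs $(N,t)$ by their union $J$ gives
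$$\mathbb E[Z_g\mid G']\le\sum_{J\subset G'}\eta^{|J|}(1-\eta)^{|G'|-|J|}\sum_{b\in V_J}2^{-|b^{-1}(-1)|}\le\Psi. \tag{12}$$

Given $(N,G')$, define a reference law for $\mathcal T$ as follows. Independently for each $g$, choose a collection of at most $Q_g$ eligible sets with probability proportional to $\prod_t(\eta/2)^{|t|}$. The normalizing constant for $g$ is at most
$$\sum_{r\le Q_g}\frac{Z_g^r}{r!}\le e^{Q_g}(1+Z_g/Q_g)^{Q_g}.$$
Given $(G,G',W,N)$, the variables $\mathcal T$ and $T$ determine each other, so the true probability of $\mathcal T$ is at most $\eta^{|T|}$. Comparing the two laws, and using (12) and concavity, we get
$$\begin{aligned}I(G;\mathcal T\mid W,N,G')&\le\eta n\ln2+Q+\sum_gQ_g\ln(1+\Psi/Q_g)\\&\le2an+Q\ln(1+s\Psi/Q).\end{aligned}\tag{13}$$

**4 – Reconstruction of $G$.** For each $g$ and each $t\in\mathcal T_g$, apply the rule of Lemma 1 for $\mathcal P_g$ to the vector equal to $+1$ on $\tilde N$ and $-1$ on $t$. Let $\hat B$ be the set of points that receive at least one prediction $-1$. Let $O=\Omega\setminus(G\cup\hat B)$ be the set of overlooked points.

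Given $(G,G')$, the set $\tilde N\cup T_k$ is an $\eta$-subset of $G\cup(B_k\cap G')$, so Lemma 1 applies. The event $T_k=\emptyset$ accounts for at most $\max_rr(1-\eta)^r\le1/\eta$ further overlooked points of $B_k\cap G'$ in expectation. Therefore
$$\mathbb E|\hat B\cap G|\le Qd/\eta\le a^2n,\qquad\mathbb E|O\cap G'|\le Q(d+1)/\eta\le2a^2n. \tag{14}$$

It remains to control $O$ outside $G'$. The set $O$ is a function of $U=(G,N,\tilde N,T)$. Given $(W,N)$, the set $G'$ is independent of $(G,\tilde N)$. Applying (i) to $N$ and to $T$ thus gives $I(G';U\mid W)\le4\eta n$. Put
$$\mu_x=\Pr(x\in G\mid W),\qquad\mu_x'=\Pr(x\in G'\mid W,U).$$
By (11) for $G'$, we have $\sum_x\mathbb E\,\mathrm{kl}(\mu_x'\|\mu_x)\le5a^2n$. Also
$$\mathrm{kl}(\mu'\|\mu)\ge-\mu'-\ln(1-\mu+\mu/e)\ge\mu/2-\mu'.$$
Since $\mathbb E\sum_{x\in O}\mu_x'=\mathbb E|O\cap G'|$, inequality (14) gives $\mathbb E\sum_{x\in O}\mu_x\le14a^2n$.

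Let $\hat G=\{x\notin\hat B:\mu_x\ge a\}$, which is a function of $(W,\tilde N,\mathcal T)$. Then $\mathbb E|\hat G\setminus G|\le14an$ and $\mathbb E|G\setminus\hat G|\le a^2n+an$. By (ii), $H(G\mid\hat G)\le Cna\ln(1/a)$.

Now reveal $W,N,G',\mathcal T,\tilde N$ in this order. The information gained about $G$ is at most $an$ for $W$, at most $2\eta n$ for each of $N$ and $\tilde N$, zero for $G'$, and at most (13) for $\mathcal T$. Adding $H(G\mid\hat G)$ proves the lemma. ∎

Suppose that $\Psi=e^d(n/d)^\kappa$ with $0\le\kappa\le d$. Writing $n/d=Q\cdot n/(Qd)$ and using $Qd\le a^5n$, we obtain
$$Q\ln(1+s\Psi/Q)\le Cna+\begin{cases}\kappa\,Q\ln Q&\text{if }s=Q,\\\max(\kappa-1,0)\,Q\ln Q&\text{if }s\le2/a.\end{cases}\tag{15}$$
The saving of one dimension in the second case comes from not recording which category produced which set.

### 6.2 Proof of Proposition 1

Put $a=(D/n)^{1/5}\le1/2$ and $\epsilon=\gamma-\alpha-\beta$. Fix a sample of size at most $n$. Choose a realized sign vector uniformly, and let $G$ be its set of positive coordinates. For each $G$, fix a function $h$ realizing it. For each $i\notin G$, fix a *witness* $k\ne y_i$ with $h_k(x_i)\ge h_{y_i}(x_i)$. We must bound $H(G)$.

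**Scores of the true categories.** Call the multiples of $\epsilon$ in $[-M-\gamma,M+\gamma]$ *levels*. There are at most $\nu$ of them. Label a pair consisting of an index $i$ and a level $r$ by $+1$ if $h_{y_i}(x_i)\ge r+\alpha$, by $-1$ if $h_{y_i}(x_i)\le r-\alpha$, and by $*$ otherwise. This partial class has dimension at most $Qd'$, since a shattered set contains at most $d'$ pairs from each category.

Let $\Xi$ be an $(a/\nu)$-subset of the pairs, independent of $G$. Given $\Xi$, the labels on $\Xi$ have entropy at most $an\ln3$. From those different from $*$, Lemma 1 predicts a sign for every pair, with at most $Qd'\nu/a\le an$ mistakes in expectation.

Suppose that no mistake involves $i$, and let $v_i$ be the largest level predicted $+1$ for $i$. The lowest level is labelled $+1$ and the highest $-1$, so $v_i$ exists and $v_i+\epsilon$ is a level. Then
$$v_i-\alpha<h_{y_i}(x_i)<v_i+\epsilon+\alpha .$$
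With $r_i=v_i-\alpha-\beta$, it follows that
$$\begin{aligned}h_k(x_i)&\ge r_i+\beta&&\text{if $k$ is the witness of $i\notin G$},\\h_k(x_i)&\le r_i-\beta&&\text{if $i\in G$ and $k\ne y_i$.}\end{aligned}\tag{16}$$

**Groups.** If the classes are all equal, assign each category independently and uniformly to one of $s=\lceil1/a\rceil$ groups. Otherwise let each category be its own group.

Call $i$ *exceptional* if a mistake involves it, or if it has a witness in the same group as $y_i$. The expected number of exceptional indices is at most $2an$. Condition on $\Xi$ and on the groups, which are independent of $G$. Then reveal the labels on $\Xi$, the exceptional set, and the intersection of this set with $G$. By (ii), this costs at most $Cna\ln(1/a)$ nats.

**Reduction to Lemma 3.** Let $\Omega$ be the set of remaining indices. Their thresholds $r_i$ are now fixed. Define $\mathcal P_g$ from the functions $f$ in the class of group $g$. If $y_i$ belongs to group $g$, the label of $i$ is always $+1$. Otherwise it is $-1$ if $f(x_i)\ge r_i+\beta$, $+1$ if $f(x_i)\le r_i-\beta$, and $*$ in between.

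Constant coordinates change neither the dimension nor the weighted count. Lemma 3 therefore applies with $\Psi=e^d(n/d)^\kappa$, and by (16) the set $G\cap\Omega$ is admissible. With (15), this gives
$$H(G)\le\kappa^*Q\ln Q+Cna\ln(1/a).$$
The proposition follows from $a\ln(1/a)\le Ca^{5/6}$. ∎

## 7 Applications

Lemma 3 first gives the order asked for in [4], for classes of equal dimension. The leading constant is explicit, the scale is unchanged, and no boundedness is needed.

**Corollary 1.** *If $\mathrm{fat}_\beta(\mathcal F_k)\le d$ for all $k\in[Q]$, where $d\ge1$, then*
$$\mathrm{fat}_\beta\big(\{\max_kf_k:f_k\in\mathcal F_k\}\big)\le dQ\log_2Q+CdQ(\ln Q)^{5/6}.$$
*If the classes are equal, $d$ may be replaced by $d-1$ in the first term.*

**Proof.** Suppose that $n\ge32Qd$ points are shattered. Label high values by $-1$ and low values by $+1$. Every subset is then admissible, with $s=Q$ in general and $s=1$ for equal classes. Lemma 3 and (15) give
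$$n\ln2\le d^*Q\ln Q+Cn^{5/6}(Qd)^{1/6},$$
where $d^*$ is $d$ or $d-1$ respectively. This implies $n\le CQd\ln Q$. Substituting this bound in the last term gives the result. ∎

For kernel machines, which motivated [10], the sparse growth function improves on the dimension by a factor of four.

**Corollary 2.** *Let $\mathcal X$ be the unit ball of a Hilbert space, and let $h_k(x)=\langle w_k,x\rangle$ with $\|w_k\|\le\Lambda$ for all $k$. Fix $\Lambda,\gamma,\delta$, and let $Q\to\infty$ and $m/(Q\ln Q)\to\infty$. With probability at least $1-\delta$, all such $h$ satisfy*
$$R(h)\le R^\gamma_{s_m}(h)+\left(\sqrt{\max\Big(\frac{\Lambda^2}{4\gamma^2}-1,\,0\Big)}+o(1)\right)\sqrt{\frac{Q\ln Q}{2m}} .$$

**Proof.** The class of scores is bounded and has finite dimension at every scale [6]. We bound $\Psi_\beta$ by a Gaussian perturbation, as in PAC-Bayesian margin analysis [16].

Fix $\epsilon\in(0,2\beta)$ and at most $n$ points and thresholds. Let $g$ be a centred isotropic Gaussian vector in the span of the points, with standard deviation $\varsigma=(2\beta-\epsilon)/\sqrt{2\ln(4n)}$ in each direction. Put
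$$S(v)=\{i:\langle v,x_i\rangle\ge r_i+\beta-\epsilon\},\qquad c=\frac{\epsilon^2}{(2\beta-\epsilon)^2}.$$
Suppose that $w$, which may be taken in the span, cuts $T$. By the union bound and Markov's inequality, with probability at least $1/2$ the set $S(w+g)$ is contained in $T$ and omits at most $4|T|(4n)^{-c}$ of its elements. By the Neyman–Pearson lemma, $S(g)$ has these two properties with probability at least
$$\Pr\big(N(0,1)\ge\Lambda/\varsigma\big)=n^{-\Lambda^2/(2\beta-\epsilon)^2-o(1)}.$$
On that event, adding an independent $\frac1n$-subset of the indices to $S(g)$ produces $T$ with probability at least $2^{-|T|}/4$, once $n$ is large. Summing over $T$ gives
$$\Psi_\beta(\mathcal F,n)\le n^{\Lambda^2/(2\beta-\epsilon)^2+o(1)}.$$
Hence every $\kappa>\Lambda^2/(4\beta^2)$ is admissible in Theorem 1, with $d$ a large enough constant. Since $\beta$ may be arbitrarily close to $\gamma$, the result follows. ∎

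## 8 Conclusion

For scores of fat-shattering dimension $d$ and many categories, the logarithm of the covering number in the bound of [10] can be replaced asymptotically by $dQ\ln Q$. When the categories share their class of scores, it can be replaced by $(d-1)Q\ln Q$. With these capacities the factor $1/(2m)$ is asymptotically valid, and no smaller leading term is possible.

Three questions remain open. The relative error in Theorem 1 decreases only as a small power of $\ln Q$, so the theorem identifies the limit without giving sharp numerical bounds for moderate $Q$. The exact constant for a fixed number of categories is not determined here. We also do not know whether the constant in Corollary 2 is attained by kernel machines.
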